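# Optimal Generic Error Bounds of Merit Functions in Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the merit function $\theta(x)=\sup_{a\in A}(-\Delta_C(F(x)-F(a)))$ controls the distance to the weakly efficient set $E_w$ of a typical vector optimization problem. Let $A\subseteq\mathbb R^n$ be compact and let $F=f+V$, where $f:A\to\mathbb R^m$ is continuous and $V$ is linear. For two objectives we prove, without convexity or smoothness, that almost every $V$ satisfies
$$d(x,E_w)\le\tau\exp\Big(-c\sqrt{\log(1/\theta(x))}\Big)$$
with $c=1/400$. This modulus is optimal up to the value of $c$: with $c=30$ it fails for a nonempty open set of linear objectives on a compact subset of $\mathbb R^3$. In particular, no Hölder error bound is generic. For three or more objectives, the same construction defeats any prescribed modulus. For convex problems with $m$ objectives, every Hölder exponent below $1/(m+1)$ is generic, and no exponent above $1/(m+1)$ is. Both positive results hold in a stronger form, which bounds the change of the solution set under arbitrary continuous perturbations of the objectives.

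## 1 Introduction

In vector optimization several objectives are compared through an ordering cone, and a problem usually has a whole set of solutions. Merit functions measure the failure of optimality by a single number. They are used to state convergence rates and stopping rules, so it is important to know when a small merit value forces a point to be close to a solution.

Using the oriented distance function $\Delta_C$ of Hiriart-Urruty [13], Liu, Ng and Yang [17] introduced the merit function
$$\theta(x)=\sup_{a\in A}\big(-\Delta_C(F(x)-F(a))\big)$$
for a linear objective $F$ on a convex set $A$. Its zeros in $A$ form the weakly efficient set $E_w$. Tanabe, Fukuda and Yamashita [20, 21] studied the componentwise version for nonlinear objectives and used it to measure the speed of descent methods.

The theory of error bounds goes back to Hoffman [14]; see Azé and Corvellec [1] for slope criteria. For the function $\theta$, the bound $d(x,E_w)\le\tau\theta(x)$ was related to linear regularity in [17], and Han [11, 12] obtained many further characterizations. Error bounds under strong convexity appear in [9, 20]. Han [11, Section 7] asks for a theory that covers nonlinear objectives and nonconvex feasible sets.

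These results leave open which error bound a typical problem satisfies. It is not the linear one, as a linear function on a disc already shows. For one objective the answer is classical. By Alexandrov's theorem, almost every linear perturbation of a continuous function on a compact set satisfies $d(x,E_w)\le\tau\sqrt{\theta(x)}$; see Remark 2.1, and [6, 8] for related results. For several objectives, Rocca [19] proved density and Baire category results for pointwise well-posedness. Moitra and O'Donnell [18] and Brunsch and Röglin [7] estimated the number of Pareto solutions of randomly perturbed discrete problems. To our knowledge, the optimal generic error bound for general continuous or convex data was not known for any $m\ge2$.

We find this bound for every $m$. There are three main results.

First, for two objectives, almost every linear perturbation of an arbitrary continuous problem on a compact set has an error bound with modulus $\exp(-\frac1{400}\sqrt{\log(1/t)})$ (Theorem 4.1). The main step is to estimate the probability that three distant feasible points nearly tie on the Pareto front (Theorem 3.1).

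Second, this modulus is optimal up to the constant in the exponent, even for linear objectives. The construction also shows that there is no generic modulus for three or more objectives (Theorem 5.1).

Third, convexity restores Hölder error bounds, with critical exponent $1/(m+1)$ (Theorem 6.1). The exponent is sharp already in the linear setting of [11, 17] (Counterexample 6.1).

The optimal generic moduli, valid in every dimension $n$, are therefore as follows.

| Data | $m=1$ (classical) | $m=2$ | $m\ge3$ |
|---|---|---|---|
| continuous | $t^{1/2}$ | $\exp(-\Theta(\sqrt{\log(1/t)}))$ | none |
| convex | $t^{1/2}$ | $t^{1/3+o(1)}$ | $t^{1/(m+1)+o(1)}$ |

The positive results convert convergence rates for $\theta$ into rates for the distance to the solution set. They also give Hausdorff stability of that set (Corollary 4.1) and, in the convex case, rates for the iterates of any descent method (Corollary 6.1).

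Section 2 fixes the notation. Section 3 estimates near-ties, and Section 4 deduces the error bound for two objectives. Section 5 proves sharpness, Section 6 treats convex problems, and Section 7 lists open questions.

## 2 Preliminaries

### 2.1 Basic notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbb B$ for the closed unit ball and $B(x,r)$ for an open ball. The outer Lebesgue measure of a set $S$ is $|S|$, and $d_H$ is the Hausdorff distance.

The set $A\subseteq\mathbb R^n$ is always nonempty and compact. The cone $C\subseteq\mathbb R^m$ is closed, convex and pointed, and has nonempty interior. Its dual cone is $C^+$, and $y\le_Cy'$ means $y'-y\in C$. All objectives $F:A\to\mathbb R^m$ are continuous, and $\|F\|_A=\max_{x\in A}\|F(x)\|$. When $A$ is convex, $F$ is called $C$-convex if $\langle\lambda,F\rangle$ is convex for all $\lambda\in C^+$.

The sets of weakly efficient and efficient solutions are
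$$E_w(F)=\{x\in A:F(x)\notin F(A)+\operatorname{int}C\},\qquad E(F)=\{x\in A:F(x)\notin F(A)+(C\setminus\{0\})\}.$$
Clearly $E(F)\subseteq E_w(F)$. Minimizing $\langle\lambda,F\rangle$, with $\lambda\in\operatorname{int}C^+$, over $\{x':F(x')\le_CF(x)\}$ gives the domination property:
$$\text{for each }x\in A\text{ there is }x'\in E(F)\text{ with }F(x')\le_CF(x).\tag{2.1}$$

We use an approximate form of McShane's extension formula.

**Lemma 2.1.** *Let $(z_i)$ be points of a normed space and $(c_i)$ real numbers such that $|c_i-c_j|\le L\|z_i-z_j\|+\zeta$ for all $i,j$. Then there is an $L$-Lipschitz function $h$ on the whole space with $|h(z_i)-c_i|\le\zeta$ for all $i$.*

*Proof.* Take $h(z)=\inf_j(c_j+L\|z-z_j\|)$. ∎

### 2.2 The oriented distance function and the merit function

The function $\Delta_C(y)=d(y,C)-d(y,\mathbb R^m\setminus C)$ is $1$-Lipschitz. For $r\ge0$,
$$-\Delta_C(y)\ge r\iff y+r\mathbb B\subseteq C.\tag{2.2}$$
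Hence $\theta_F(x)=\max_{a\in A}(-\Delta_C(F(x)-F(a)))$ is continuous and nonnegative on $A$, and vanishes exactly on $E_w(F)$. Moreover,
$$|\theta_F(x)-\theta_G(x)|\le2\|F-G\|_A.\tag{2.3}$$

**Lemma 2.2.** *Suppose that $e+r_0\mathbb B\subseteq C$ with $r_0>0$, and put*
$$\vartheta_F(x)=\max\{r\ge0:F(x)-re\in F(A)+C\}.$$
*Then $r_0\vartheta_F\le\theta_F\le\|e\|\vartheta_F$.*

*Proof.* If $y-re\in C$, then $y+rr_0\mathbb B\subseteq C$. If $y+r\mathbb B\subseteq C$, then $y-re/\|e\|\in C$. Now apply (2.2). ∎

### 2.3 Problem-specific notation

A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\lim_{t\downarrow0}\omega(t)=\omega(0)=0$. For $c>0$, let $\omega_c$ be the modulus given by
$$\omega_c(t)=\exp\big(-c\sqrt{\log(1/t)}\big)\quad(0<t<1),\qquad\omega_c(t)=1\quad(t\ge1).$$
As $t\downarrow0$, it decays more slowly than every positive power of $t$, and faster than every negative power of $\log(1/t)$.

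**Definition 2.1.** The function $\theta_F$ has an *$\omega$-error bound* if there is $\tau>0$ such that
$$d(x,E_w(F))\le\tau\,\omega(\theta_F(x))\qquad\forall x\in A.$$
It has a *stable $\omega$-error bound* if there is $\tau>0$ such that, for every continuous $G:A\to\mathbb R^m$,
$$d(x,E(G))\le\tau\,\omega\big(\theta_F(x)+\|G-F\|_A\big)\qquad\forall x\in A.$$

Taking $G=F$ shows that the second property implies the first. By compactness, each individual problem has an error bound with some modulus. We seek a modulus that does not depend on the problem.

Given $f$, write $F_V=f+V$ for $V\in\mathbb R^{m\times n}$. We call $\omega$ *generic* for a class of data $(A,f)$ if, for every member of the class, $\theta_{F_V}$ has an $\omega$-error bound for almost every $V$. The constant $\tau$ may depend on the data and on $V$.

For each $L\ge1$, the ratio $\omega(Lt)/\omega(t)$ is bounded when $\omega$ is a power or $\omega=\omega_c$. By Lemma 2.2, for these moduli both properties in Definition 2.1 are preserved when a linear isomorphism is applied to $F$ and $C$. They are also preserved by dilations of $\mathbb R^n$. Since it suffices to treat $V$ in a bounded set, in proving the positive results we may assume that
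$$A\subseteq\mathbb B,\qquad\|f\|_A\le1,\qquad V\in\mathcal V:=\{V:\|V\|\le1\}.\tag{2.4}$$

**Remark 2.1.** We recall the classical argument for $m=1$ and $C=\mathbb R_+$. The function $f^*(v)=\max_{x\in A}(\langle v,x\rangle-f(x))$ is convex and Lipschitz. By Alexandrov's theorem, for almost every $v$ there are a maximizer $\bar x$ and $L>0$ with $f^*(v+w)\le f^*(v)+\langle w,\bar x\rangle+L\|w\|^2$ for all $w$. For $F=f-\langle v,\cdot\rangle$ this gives
$$\theta_F(x)\ge\sup_w\big(\langle w,x-\bar x\rangle-L\|w\|^2\big)=\frac{\|x-\bar x\|^2}{4L}.$$

## 3 Near-ties in problems with two objectives

For $p\in\mathbb R$ and $y=(y_1,y_2)\in\mathbb R^2$, set
$$\phi_p(y)=y_2+|p-y_1|.$$
Section 4 uses these functions to scalarize the problem. Here we show that, for most perturbations, no value of $p$ has three well-separated approximate minimizers. All constants implied by $O(\cdot)$ in this section are absolute.

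The first lemma combines the self-correction idea of Blum, Luby and Rubinfeld [5] with the doubling argument of Hyers [15].

**Lemma 3.1.** *Let $h_1,h_2,h_3:\mathbb R\to\mathbb R$ be continuous. Suppose that*
$$|h_1(x)+h_3(y)-h_2(x+y)|\le\zeta$$
*on a measurable set $\Omega\subseteq[0,1]^2$ with $|\Omega|\ge0.99$. Then there is $\lambda\in\mathbb R$ such that, for every $d\in[0,\frac12]$ and $i\in\{1,3\}$,*
$$\big|\{x\in[0,1-d]:|h_i(x+d)-h_i(x)-\lambda d|>22\zeta\}\big|\le0.05.$$

*Proof.* Fix $d$ and put $D_i(x)=h_i(x+d)-h_i(x)$ on $I=[0,1-d]$. If $(x+d,y)$ and $(x,y+d)$ lie in $\Omega$, then $|D_1(x)-D_3(y)|\le2\zeta$. So this inequality fails on a subset of $I^2$ of measure at most $0.02$. By Fubini's theorem, there is a value $\psi(d)=D_3(y_0)$ such that
$$|D_1(x)-\psi(d)|\le2\zeta\quad\text{outside a subset of }I\text{ of measure at most }0.04.\tag{3.1}$$
If $|D_3(y)-\psi(d)|>4\zeta$, then $|D_1(x)-D_3(y)|>2\zeta$ for a set of $x$ of measure at least $0.46$. Such $y$ therefore have measure at most $0.02/0.46<0.05$.

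Let $d,d'\ge0$ with $d+d'\le\frac12$. There is $x\in[0,\frac12]$ such that the inequality in (3.1) holds at $x$ for $d$ and $d+d'$, and at $x+d$ for $d'$. Consequently
$$|\psi(d+d')-\psi(d)-\psi(d')|\le6\zeta.$$
Put $\lambda=2\psi(\frac12)$, $\chi(d)=\psi(d)-\lambda d$ and $S=\sup|\chi|<\infty$. For $d\le\frac14$, comparison with $\chi(2d)$ gives $|\chi(d)|\le S/2+3\zeta$. For $d\ge\frac14$, the equality $\chi(\frac12)=0$ gives $|\chi(d)|\le|\chi(\frac12-d)|+6\zeta$. Thus $S\le S/2+9\zeta$, so $S\le18\zeta$. The assertion follows. ∎

Let $K\subseteq[-1,1]\times[-2,2]^2$ be a nonempty compact set of points $(t,y)$. Define $T(\varepsilon,\delta)$ as the set of $u\in[-1,1]^2$ for which there are $p\in[-2,2]$ and $(t_i,y^i)\in K$, $i=1,2,3$, with
$$t_2-t_1\ge\delta,\qquad t_3-t_2\ge\delta,\qquad\phi_p(y^i+t_iu)\le\min_{(t,y)\in K}\phi_p(y+tu)+\varepsilon.\tag{3.2}$$

**Theorem 3.1.** *There is an absolute constant $\delta_0>0$ such that, for every $K$,*
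$$|T(\varepsilon,\delta)|\le\delta\qquad\text{whenever }0<\delta\le\delta_0\text{ and }0\le\varepsilon\le\exp\big(-40000\log^2(1/\delta)\big).$$

*Proof.* Set
$$N=\lceil\delta^{-9}\rceil,\qquad J=\lceil3600\log(1/\delta)\rceil,\qquad\eta_j=N^{-j}.$$
For small $\delta$ we have $\varepsilon\le\eta_J$.

For each $u=(a_u,b_u)\in T(\varepsilon,\delta)$, fix a number $p_u$ and three points as in (3.2). Denote their first coordinates by $t_i(u)$, and the minimum in (3.2) by $g_u$. These choices need not be measurable. Put
$$z_u=(p_u,a_u),\qquad P_u(t)=p_u-a_ut,\qquad H_u(t)=g_u-b_ut.$$
For all $v\in T(\varepsilon,\delta)$ and $(t,y)\in K$ we have $H_v(t)\le y_2+|P_v(t)-y_1|$. When $v=u$, the reverse inequality holds up to $\varepsilon$ at the three points chosen for $u$. Therefore
$$H_v(t)-H_u(t)\le|P_v(t)-P_u(t)|+\varepsilon\qquad\text{for }t=t_1(u),\,t_2(u),\,t_3(u).\tag{3.3}$$

**Step 1: $b_u$ is nearly a Lipschitz function of $z_u$.** Divide $T(\varepsilon,\delta)$ into at most $3/\delta$ groups according to the value of $\lfloor t_1(u)/\delta\rfloor$, and fix one group. For $u,v$ in this group, $t_3(u)-t_1(v)\ge\delta$.

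The affine function $H_v-H_u$ has slope $b_u-b_v$. By (3.3), it is at most $\|z_u-z_v\|_1+\varepsilon$ at $t_3(u)$, and at least the negative of this number at $t_1(v)$. Using this also with $u$ and $v$ exchanged, we obtain
$$|b_u-b_v|\le\frac2\delta\big(\|z_u-z_v\|_1+\varepsilon\big).\tag{3.4}$$
Lemma 2.1 gives an $O(1/\delta)$-Lipschitz function $\beta:\mathbb R^2\to\mathbb R$ with $|\beta(z_u)-b_u|\le2\varepsilon/\delta$ throughout the group.

**Step 2: flat parameters have small measure.** Call a member $u$ of the group *flat* if, for some $0\le j<J$,
$$\big|\{s\in[0,\eta_j]:|\beta(p_u+s,a_u)-b_u|\le\delta^3\eta_j\}\big|\ge\eta_j/4.$$
Fix $j$ and cover $[-2,2]$ by at most $5/\eta_j$ intervals $I$ of length $\eta_j$. For each $I$ consider the measurable function
$$\ell_I(a,b)=\big|\{p\in I+[0,\eta_j]:|\beta(p,a)-b|\le\delta^3\eta_j\}\big|.$$
For each $a$ we have $\int\ell_I(a,b)\,db=4\delta^3\eta_j^2$. So the set of $b$ with $\ell_I(a,b)\ge\eta_j/4$ has measure at most $16\delta^3\eta_j$.

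If $u$ is flat at level $j$ and $p_u\in I$, then $\ell_I(u)\ge\eta_j/4$. Integrating over $a\in[-1,1]$ and summing over $I$ and $j$, we find that the flat members have measure at most $160J\delta^3$.

**Step 3: the remaining parameters leave gaps at every scale.** Divide the nonflat members into $O(N^3)$ classes according to the three integers $\lfloor Nt_i(u)\rfloor$. Fix a class, and let $(t_1,t_2,t_3)$ be the triple of one of its members. By (3.3), all $u,v$ in the class satisfy
$$|H_v(t_i)-H_u(t_i)|\le|P_v(t_i)-P_u(t_i)|+\varepsilon+\frac{\|u-v\|_1}N,\qquad i=1,2,3.\tag{3.5}$$

Write $t_2=\alpha_1t_1+\alpha_3t_3$ with $\alpha_1+\alpha_3=1$. Then $\alpha_1,\alpha_3\ge\delta/2$. Define
$$\Lambda(p,a)=\big(\alpha_1(p-at_1),\ \alpha_3(p-at_3)\big),\qquad(X_u,Y_u)=\Lambda z_u\in[-3,3]^2.$$
We have $P_u(t_2)=X_u+Y_u$ and $\|\Lambda^{-1}\|=O(\delta^{-2})$. In particular, $\tilde\beta=\beta\circ\Lambda^{-1}$ is $O(\delta^{-3})$-Lipschitz.

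The half-open squares of the grid $\eta_j\mathbb Z^2$ are said to have generation $j$. A square is *occupied* if it contains $\Lambda z_u$ for some $u$ in the class.

*Claim. Let $Q$ be a square of generation $j<J$, and let $\Omega$ be the union of its occupied subsquares of generation $j+1$. Then $|\Omega|\le0.99|Q|$.*

Suppose not, and write $\eta=\eta_j$. If $\Lambda z_u,\Lambda z_v\in Q$, then $\|u-v\|_1=O(\delta^{-3}\eta)$ by (3.4). Since $\varepsilon\le\eta/N$, the last two terms of (3.5) are $O(\delta^6\eta)$. Lemma 2.1 gives $1$-Lipschitz functions $h_1,h_2,h_3$ such that, for all these $u$,
$$\begin{aligned}h_1(X_u)&=\alpha_1H_u(t_1)+O(\delta^6\eta),\\h_3(Y_u)&=\alpha_3H_u(t_3)+O(\delta^6\eta),\\h_2(X_u+Y_u)&=H_u(t_2)+O(\delta^6\eta).\end{aligned}$$
The function $H_u$ is affine with slope $-b_u$, and every point of $\Omega$ is within $O(\delta^9\eta)$ of some such $\Lambda z_u$. Hence, for all $(X,Y)\in\Omega$,
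$$h_1(X)+h_3(Y)-h_2(X+Y)=O(\delta^6\eta),\tag{3.6}$$
$$\tilde\beta(X,Y)=\frac{h_1(X)/\alpha_1-h_3(Y)/\alpha_3}{t_3-t_1}+O(\delta^4\eta).\tag{3.7}$$

Apply Lemma 3.1, rescaled to $Q$, to (3.6). It yields a slope $\lambda$. Let $Q'$ be the lower left quarter of $Q$. Call $s\in[0,\eta/2]$ *good* for $(X,Y)\in Q'$ if both $(X,Y)$ and $(X+\alpha_1s,Y+\alpha_3s)$ belong to $\Omega$ and
$$\begin{aligned}h_1(X+\alpha_1s)-h_1(X)&=\lambda\alpha_1s+O(\delta^6\eta),\\h_3(Y+\alpha_3s)-h_3(Y)&=\lambda\alpha_3s+O(\delta^6\eta),\end{aligned}$$
with the error bounds supplied by that lemma. For fixed $s$, these four conditions exclude a part of $Q'$ of measure at most
$$(0.01+0.01+0.025+0.025)\eta^2<|Q'|/2.$$
By Fubini's theorem, some $(X,Y)\in Q'\cap\Omega$ has a set of good $s$ of measure at least $\eta/4$. For these $s$, the two terms $\lambda s$ cancel in (3.7), and so
$$\tilde\beta(X+\alpha_1s,Y+\alpha_3s)-\tilde\beta(X,Y)=O(\delta^4\eta).$$

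Choose $u$ in the class with $\Lambda z_u$ in the same subsquare as $(X,Y)$. Since $\Lambda(p_u+s,a_u)=(X_u+\alpha_1s,Y_u+\alpha_3s)$, the Lipschitz bound on $\tilde\beta$ gives
$$|\beta(p_u+s,a_u)-b_u|=O(\delta^4\eta)$$
for all good $s$. For small $\delta$ this is at most $\delta^3\eta$. Thus $u$ is flat, a contradiction. The claim follows.

**Step 4: counting.** By the claim, at most $49(0.99)^J\eta_J^{-2}$ squares of generation $J$ are occupied. By (3.4), the parameters $u$ belonging to one such square form a set of diameter $O(\delta^{-3}\eta_J)$. Since $(0.99)^J\le\delta^{36}$, each class has measure $O(\delta^{30})$. A group contains $O(\delta^{-27})$ classes. Therefore
$$|T(\varepsilon,\delta)|\le\frac3\delta\big(160J\delta^3+O(\delta^3)\big)\le\delta$$
for all sufficiently small $\delta$. ∎

## 4 Error bounds of the merit function for two objectives

When the approximate minimizers form only two clusters, a small linear tilt can select either cluster. Together with Theorem 3.1, this gives the main result.

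**Theorem 4.1.** *Let $A\subseteq\mathbb R^n$ be nonempty and compact, and let $f:A\to\mathbb R^2$ be continuous. For almost every $V\in\mathbb R^{2\times n}$, the merit function $\theta_{F_V}$ has a stable $\omega_{1/400}$-error bound.*

*Proof.* All closed convex pointed cones with nonempty interior in $\mathbb R^2$ are linearly isomorphic. So we may assume (2.4) and
$$C=\{y:y_2\ge|y_1|\},\qquad e=(0,1).$$
Each $\phi_p$ is then $2$-Lipschitz and nondecreasing for $\le_C$, and $\phi_p(y+re)=\phi_p(y)+r$. Put
$$M_V(p,r)=\Big\{x\in A:\phi_p(F_V(x))\le\min_A\phi_p\circ F_V+r\Big\}.$$
Let $p\in[-2,2]$ be the first coordinate of $F_V(x)$. Then $F_V(x)-re-F_V(a)\in C$ if and only if $r\le\phi_p(F_V(x))-\phi_p(F_V(a))$. For this $p$ we therefore have
$$x\in M_V\big(p,\vartheta_{F_V}(x)\big).\tag{4.1}$$

Let $\delta$ be small in terms of $n$, and set $\varepsilon=\exp(-80000\log^2(1/\delta))$, so that $\omega_{1/400}(\varepsilon^2)=\delta$. Implied constants may now depend on $n$.

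**Step 1: excluding three clusters.** Let $\mathcal T$ be the set of $V\in\mathcal V$ for which some $M_V(p,\varepsilon)$ with $|p|\le2$ contains three points at mutual distances at least $\delta$.

For any three unit vectors there is a unit vector orthogonal to none of them. By compactness, there are a finite set $\Xi$ of unit vectors and $\kappa\in(0,1]$, depending only on $n$, with the following property. For any three $\delta$-separated points, some $\xi\in\Xi$ makes their inner products with $\xi$ pairwise $\kappa\delta$-separated.

Fix $\xi\in\Xi$. The set of $V\in\mathcal V$ that have such a triple of approximate minimizers for this $\xi$ is compact. Decompose $V=V'+u\xi^{\mathsf T}$ with $V'\xi=0$. For fixed $V'$, apply Theorem 3.1, with $\kappa\delta$ in place of $\delta$, to
$$K=\{(\langle\xi,x\rangle,f(x)+V'x):x\in A\}.$$
Integrating over $V'$ and summing over $\xi$ gives $|\mathcal T|=O(\delta)$.

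**Step 2: selecting one of two clusters.** Choose a $\delta$-net $\mathcal N$ of $A$ with at most $(3/\delta)^n$ points. For $w\in\mathcal N$, define the open set
$$\mathcal E_w=\{V\in\mathbb R^{2\times n}:M_V(p,\varepsilon^2)\subseteq B(w,3\sqrt n\,\delta)\text{ for some }p\in\mathbb R\}.$$
Call $V\in\mathcal V$ *exceptional at scale $\delta$* if there are $x\in A$ and $w\in\mathcal N$ with
$$\vartheta_{F_V}(x)\le\varepsilon^2,\qquad\|x-w\|\le\delta,\qquad V\notin\mathcal E_w.$$

Suppose that $V\notin\mathcal T$ is exceptional, and take $p$ as in (4.1). Since $V\notin\mathcal E_w$, there is $y\in M_V(p,\varepsilon^2)$ with $\|y-x\|\ge2\sqrt n\,\delta$. Since $V\notin\mathcal T$,
$$M_V(p,\varepsilon)\subseteq B(x,\delta)\cup B(y,\delta).\tag{4.2}$$
Choose a signed coordinate vector $\xi$ with $\langle\xi,y-x\rangle\ge2\delta$. Put
$$V_s=V+se\xi^{\mathsf T},\qquad s_0=2\varepsilon^2/\delta,\qquad s_1=\varepsilon/4.$$
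For $s\in[s_0,s_1]$ and $x'\in M_{V_s}(p,\varepsilon^2)$, comparison with $x$ yields
$$\phi_p(F_V(x'))+s\langle\xi,x'-x\rangle\le\min_A\phi_p\circ F_V+2\varepsilon^2.$$
It follows that $x'\in M_V(p,\varepsilon)$ and $\langle\xi,x'-x\rangle\le\delta$. The latter excludes $x'\in B(y,\delta)$, so $x'\in B(x,\delta)$ by (4.2). Thus $V$ belongs to the Borel set
$$\mathcal S_{w,\xi}=\{V\in\mathcal V\setminus\mathcal E_w:V+se\xi^{\mathsf T}\in\mathcal E_w\text{ for all }s\in[s_0,s_1]\}.$$

On a line parallel to $e\xi^{\mathsf T}$, the distance between two points of $\mathcal S_{w,\xi}$ cannot lie in $[s_0,s_1]$. The line meets $\mathcal V$ in a segment of length at most $2$. It therefore meets $\mathcal S_{w,\xi}$ in a set of length at most $3s_0/s_1=24\varepsilon/\delta$. By Fubini's theorem and Step 1, the exceptional matrices have measure
$$O(\delta+\delta^{-n-1}\varepsilon)=O(\delta).$$

**Step 3: the error bound.** By the Borel–Cantelli lemma, almost every $V\in\mathcal V$ is exceptional at only finitely many of the scales $\delta=2^{-j}$. Fix such a $V$. Given $x$ and $G$, put
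$$t=\vartheta_{F_V}(x)+4\|G-F_V\|_A.$$
Consider a scale at which $V$ is not exceptional and $t\le\varepsilon^2$. Choose $w\in\mathcal N$ with $\|x-w\|\le\delta$. Then $M_V(p,\varepsilon^2)\subseteq B(w,3\sqrt n\,\delta)$ for some $p$.

By (2.1) and monotonicity, $\phi_p\circ G$ has a minimizer in $E(G)$. This minimizer lies in $M_V(p,4\|G-F_V\|_A)\subseteq M_V(p,\varepsilon^2)$. Hence $d(x,E(G))\le4\sqrt n\,\delta$.

If $t=0$, let $\delta\to0$. If $t>0$ is small, choose the dyadic $\delta$ with $\omega_{1/400}(t)\le\delta<2\omega_{1/400}(t)$. In both cases
$$d(x,E(G))\le8\sqrt n\,\omega_{1/400}(t).$$
Since $A$ is bounded, the remaining values of $t$ are covered by enlarging the constant. Lemma 2.2 completes the proof. ∎

**Corollary 4.1.** *For almost every $V$ there is $\tau>0$ such that every continuous $G:A\to\mathbb R^2$ satisfies*
$$d_H\big(E_w(G),E_w(F_V)\big)+d_H\big(E(G),E(F_V)\big)\le\tau\,\omega_{1/400}(\|G-F_V\|_A).$$

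*Proof.* For $x\in E_w(F_V)$, Theorem 4.1 bounds $d(x,E(G))$. For $x\in E_w(G)$, (2.3) gives $\theta_{F_V}(x)\le2\|G-F_V\|_A$, and Theorem 4.1 bounds $d(x,E(F_V))$. ∎

**Remark 4.1.** The criteria in [11, 12, 17] and the stability theorems of Bednarczuk [3] start from regularity conditions on the given problem. Theorem 4.1 assumes only continuity and compactness. The results of [19] concern well-posedness at a single efficient point under perturbations in a function space, and give no rate. Here the perturbations are linear and one estimate covers the whole solution set. Excluding near-ties by random perturbation is a familiar idea in discrete smoothed analysis [7, 18]. The additional difficulty in Theorem 3.1 is that a continuum of feasible points and a continuum of scalarizations must be handled together.

## 5 Sharpness of the error bound

The examples in this section have linear objectives, so they correspond to $f=0$. Let $m\ge2$ and $\mathbf 1=(1,\dots,1)$, and consider the open convex cone
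$$P=\{w\in\mathbb R^m:0<w_i<2w_j\text{ for all }i,j\}.$$
Write $\pi_u(w,t)=w+tu$ for $(w,t)\in\mathbb R^m\times\mathbb R$. Let $\mathcal U$ be the set of linear maps $F=S\pi_u:\mathbb R^{m+1}\to\mathbb R^m$, with $S$ invertible, such that
$$S^{-1}(C\setminus\{0\})\subseteq P,\qquad S\mathbf 1\in\operatorname{int}C,\qquad\|u\|_\infty<10^{-9}.$$

The set $\mathcal U$ is open because $C$ has a compact base. To see that it is nonempty, choose $e\in\operatorname{int}C$ and $\lambda\in\operatorname{int}C^+$. Let $S^{-1}$ send $e$ to $\mathbf 1$ and map $\lambda^\perp$ onto $\mathbf 1^\perp$ with sufficiently small norm.

Call a nonempty compact set $X\subseteq[-1,1]^m$ *admissible* if
$$X=-X\qquad\text{and}\qquad(X+X+X+X)\cap P=\emptyset.$$

**Lemma 5.1.** *For $l=1,2,\dots$, let $X_l$ be admissible, $N_l\ge1$, $0<\varepsilon_l\le1$ and $v_l\in[-1,1]^m$. Put $\rho_l=1/(100N_ll^2)$. There is a compact set $A\subseteq\mathbb R^{m+1}$ with the following property. If $F=S\pi_u\in\mathcal U$, and $u$ is within $\varepsilon_l$ of $v_l+X_l+N_l^{-1}X_l$ in the maximum norm, then some $x_l\in A$ satisfies*
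$$\theta_F(x_l)\le\|S\mathbf 1\|\,\varepsilon_l,\qquad d(x_l,E_w(F))\ge\rho_l.$$

*Proof.* **Step 1: construction.** Omit the index $l$ for the moment, and let $R=[-4N,4N]^m$. Let $\Gamma$ be the union of the three compact layers
$$\big(R\setminus((1+N^{-1})X-P)\big)\times\{-1\},\qquad(X+X+\varepsilon\mathbf 1)\times\{0\},\qquad\big(R\setminus((1+N)X-P)\big)\times\{N\}.$$
With $c_l=l^{-1}(1,-1,0,\dots,0)\in\mathbb R^{m+1}$, define
$$A_l=c_l+\rho_l\{(w-tv_l,t):(w,t)\in\Gamma_l\},\qquad A_\infty=\{0\},\qquad A=\bigcup_{1\le l\le\infty}A_l.$$
In the maximum norm, $A_l$ and $\pi_u(A_l)$ lie within $6N_l\rho_l=0.06/l^2$ of $c_l$ and $\pi_u(c_l)$, respectively. In particular, $A$ is compact.

Suppose that $l<l'\le\infty$, $x\in A_l$ and $x'\in A_{l'}$. Since $1/l-1/l'\ge1/(2l^2)$, we have $\|x-x'\|>1/(3l^2)$, and the first two coordinates of $\pi_u(x-x')$ have opposite signs. Thus points of different pieces do not dominate each other, and each $A_l$ is at distance at least $\rho_l$ from the other pieces.

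Now fix $l$ as in the statement, omit it again, and put $u'=u-v$. The point of $A_l$ corresponding to $(w,t)\in\Gamma$ has $\pi_u$-image $\pi_u(c_l)+\rho(w+tu')$.

**Step 2: the middle layer contains no weakly efficient point.** Let $z\in X+X$. Both $z+u'$ and $z-Nu'$ belong to $R$. We cannot have both
$$z+u'\in(1+N^{-1})X-P\qquad\text{and}\qquad z-Nu'\in(1+N)X-P.$$
Indeed, their convex combination with weights $N/(N+1)$ and $1/(N+1)$ would give $z\in X+X-P$, contrary to admissibility.

So an outer layer contains a point $(w,t)$ with $w+tu'=z$. Since $S\mathbf 1\in\operatorname{int}C$, the corresponding point of $A_l$ strictly dominates the point corresponding to $(z+\varepsilon\mathbf 1,0)$. Hence every point of the middle layer of $A_l$ is at distance at least $\rho$ from $E_w(F)$.

**Step 3: the middle layer contains a point of small merit.** By hypothesis and the symmetry of $X$, we can write
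$$u'=u^0+\zeta,\qquad u^0=N^{-1}x-y,\qquad x,y\in X,\qquad\|\zeta\|_\infty\le\varepsilon.$$
Let $z=x+y$, and let $x_l\in A_l$ correspond to $(z+\varepsilon\mathbf 1,0)$. Use Lemma 2.2 with $e=S\mathbf 1$.

Suppose that $\vartheta_F(x_l)>(3N+1)\rho\varepsilon$. By Step 1, a point realizing this value lies in $A_l$. Hence some $(w,t)\in\Gamma$ satisfies
$$w+tu'\in z-3N\varepsilon\mathbf 1-P.$$
The coordinates of $3N\varepsilon\mathbf 1+t\zeta$ lie in $[2N\varepsilon,4N\varepsilon]$, so this vector belongs to the closure of $P$. Consequently $w\in z-tu^0-P$. Each value of $t$ now gives a contradiction:

- If $t=-1$, then $w\in(1+N^{-1})x-P$, which the definition of $\Gamma$ excludes.
- If $t=N$, then $w\in(1+N)y-P$, which is also excluded.
- If $t=0$, then $z-z'\in P$ for some $z'\in X+X$, contrary to admissibility.

Thus $\vartheta_F(x_l)\le(3N+1)\rho\varepsilon\le\varepsilon$, and Lemma 2.2 gives the bound on $\theta_F(x_l)$. ∎

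It remains to find admissible sets for which $X+N^{-1}X$ is large.

**Theorem 5.1.** *The following statements hold.*

*(i) If $m=2$, there is a compact set $A\subseteq\mathbb R^3$ such that, for every $F\in\mathcal U$, the function $\theta_F$ has no $\omega_{30}$-error bound. In particular, it has no Hölder error bound.*

*(ii) If $m\ge3$ and $\omega$ is any modulus, there is a compact set $A\subseteq\mathbb R^{m+1}$ such that, for every $F\in\mathcal U$, the function $\theta_F$ has no $\omega$-error bound.*

*Proof.* For an even integer $N\ge100$ and an integer $1\le q\le N/2$, consider the symmetric compact set
$$Z=\Big\{\sum_{j\ge1,\ j\text{ odd}}d_jN^{-j}:d_j\in\mathbb Z,\ |d_j|\le q\Big\}\subseteq[-1,1].$$
Then
$$Z+N^{-1}Z=\Big\{\sum_{j\ge1}d_jN^{-j}:d_j\in\mathbb Z,\ |d_j|\le q\Big\},\tag{5.1}$$
and this set contains $[-\frac12,\frac12]$ when $q=N/2$.

An element of $Z+Z+Z+Z$ has digits of absolute value at most $4q$. If its first nonzero digit has index $j$, the later digits contribute at most $4qN^{-j}/(N^2-1)\le\frac12N^{-j}$. Hence every positive element of $Z+Z+Z+Z$ lies in
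$$I_j=\big[\tfrac12N^{-j},\,5qN^{-j}\big]\quad\text{for some odd }j.\tag{5.2}$$

**(i)** For $k\ge1$, take
$$q=2^k,\qquad N=100q,\qquad X=Z\times N^{-1}Z,\qquad\varepsilon=N^{-k}.$$
If a point of $X+X+X+X$ has positive coordinates, they lie in intervals $I_j$ and $I_{j'}$ with $j$ odd and $j'$ even. The larger coordinate is then at least ten times the smaller. So $X$ is admissible.

Define
$$W_k=\Big\{d_1N^{-1}+\sum_{j=2}^kq\,i_jN^{-j}:d_1,i_j\in\mathbb Z,\ |d_1|\le N/2,\ |i_j|\le50\Big\}\subseteq[-1,1].$$
This set has at most $202^k$ elements. Every digit of absolute value at most $N/2$ can be written as $qi+d'$ with $|i|\le50$ and $|d'|\le q$. So every number in $[-\frac12,\frac12]$ is within $N^{-k}$ of $W_k+N^{-1}(Z+N^{-1}Z)$. By (5.1), $N^{-1}(Z+N^{-1}Z)\subseteq Z+N^{-1}Z$. It follows that every $u\in[-\frac12,\frac12]^2$ is within $\varepsilon$ of $v+X+N^{-1}X$, in the maximum norm, for some $v\in W_k\times W_k$.

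List all quadruples $(X,N,\varepsilon,v)$, with $v\in W_k\times W_k$, in increasing order of $k$, and apply Lemma 5.1. Those of stage $k$ have indices $l\le2^{16k+1}$, so $\rho_l\ge2^{-34k}$ for large $k$. For each $F\in\mathcal U$ and all large $k$, we obtain $x\in A$ with
$$d(x,E_w(F))\ge2^{-34k},\qquad\theta_F(x)\le2^{-k^2}.$$
Since $\omega_{30}(2^{-k^2})\le2^{-36k}$, assertion (i) follows.

**(ii)** Take $N=10^6$, $q=N/2$ and
$$X=Z\times10^{-4}Z\times10^{-8}Z\times Z^{m-3}.$$
Suppose that $w\in(X+X+X+X)\cap P$, and put $s=6+\log_{10}w_1$. The coordinates of $w$ differ by factors less than $2$. By (5.2), the numbers $s$, $s+4$ and $s+8$ all belong to $(-1,7)+12\mathbb Z$. This is impossible, since one of them lies in $[7,11]+12\mathbb Z$. So $X$ is admissible.

By (5.1), $X+N^{-1}X$ contains every $u$ with $\|u\|_\infty<10^{-9}$. Apply Lemma 5.1 with $X_l=X$, $N_l=N$ and $v_l=0$, choosing $\varepsilon_l$ so small that $\omega(l\varepsilon_l)\le\rho_l/l$. For each $F\in\mathcal U$ and all large $l$,
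$$d(x_l,E_w(F))\ge\rho_l\ge l\,\omega(\theta_F(x_l)).$$
Since $\rho_l>0$, there is no $\omega$-error bound. ∎

**Remark 5.1.** Because $\mathcal U$ is open, Theorem 5.1 rules out genericity in the sense of Baire category as well as measure.

The three layers are related to the arithmetic Kakeya problem, in which one bounds the number of directions of lines passing through small parallel slices. Katz and Tao [16] obtained a power saving for three equally spaced slices. Tao [22, Theorem 1.3] showed, using an arithmetic progression and a dilate of it, that the saving tends to zero as the ratio of the spacings becomes arithmetically complicated. Our digit sets repeat that example at many scales and add the order constraint $(X+X+X+X)\cap P=\emptyset$. The base is balanced against the number of digits as in Behrend's construction [4].

## 6 Error bounds of the merit function under convexity

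Under convexity, two distant nearly optimal points below the same objective level produce a long segment near the boundary of a convex body. Ewald, Larman and Rogers [10] proved that the directions of segments lying exactly on the boundary of a convex body form a null set. We use a quantitative form of their method of Macbeath regions; see also [2]. The following lemma replaces the usual covering argument by an integral.

**Lemma 6.1.** *Let $K\subseteq\mathbb R^d$ be compact and convex, and let $h\in\mathbb R^d$. Let $W$ be the set of $w$ for which some $k_0\in\operatorname{int}K$ satisfies $k_0\pm w\in K$ and $k_0-h\notin K$. Then*
$$|W|\le6^d\,\big|K\setminus(K+\tfrac32h)\big|.$$

*Proof.* Put $M(k)=(K-k)\cap(k-K)$ and $S=\operatorname{int}K\setminus(K+\frac32h)$. The function
$$\Psi(w)=\int_S\frac{1_{M(k)}(w)}{|M(k)|}\,dk$$
has integral $|S|$.

Let $w\in W$, with $k_0$ as in the statement. Consider $k=k_0+v/2$ with $v\in M(k_0)$. Then $k\in\operatorname{int}K$, and $w/2\in M(k)$ by convexity. The identity $k_0=\frac23k+\frac13(k_0-v)$ shows that $k+y\in K$ implies $k_0+\frac23y\in K$. Thus $M(k)\subseteq\frac32M(k_0)$ and $k\in S$.

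These points $k$ fill a set of volume $2^{-d}|M(k_0)|$, so $\Psi(w/2)\ge3^{-d}$. Markov's inequality gives $|W/2|\le3^d|S|$. ∎

**Theorem 6.1.** *Let $A\subseteq\mathbb R^n$ be nonempty, compact and convex, and let $f:A\to\mathbb R^m$ be continuous and $C$-convex. For almost every $V$ and every $0<\gamma<1/(m+1)$, the following hold.*

*(i) The function $\theta_{F_V}$ has a stable error bound with modulus $t^\gamma$.*

*(ii) There is $\tau>0$ such that $\|x-x'\|\le\tau\,\theta_{F_V}(x)^\gamma$ whenever $x,x'\in A$ and $F_V(x')\le_CF_V(x)$.*

*Proof.* Assume (2.4), and choose $e$ with $e+\mathbb B\subseteq C$, so that $\vartheta_F\le\theta_F$. Implied constants may depend on $m$, $n$ and $e$.

For $0<\varepsilon\le1/\|e\|$, $\delta>0$ and $1\le i\le n$, let $\mathcal B_i$ be the compact set of $V\in\mathcal V$ for which some $x,x'\in A$ satisfy $|x_i-x_i'|\ge\delta$ and
$$\theta_{F_V}(x)\le\varepsilon,\qquad F_V(x')\le_CF_V(x)+\varepsilon e.\tag{6.1}$$
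We claim that
$$|\mathcal B_i|=O(\varepsilon\delta^{-m-1}).\tag{6.2}$$

Let $u$ be the $i$th column of $V$, and let $V'$ be $V$ with that column replaced by zero. Fix $V'$, and let $U$ be the corresponding section of $\mathcal B_i$. The set
$$K=\{(y,a_i):a\in A,\ y\in f(a)+V'a+C,\ \|y\|\le6\}\subseteq\mathbb R^{m+1}$$
is compact and convex, and does not depend on $u$.

For $u\in U$, take $x,x'$ as above and put
$$q=F_V(x)+2\varepsilon e,\qquad k=(q-x_iu,\,x_i),\qquad k'=(q-x_i'u,\,x_i').$$
Both $q-F_V(x)$ and $q-F_V(x')$ lie in $\operatorname{int}C$, and the first components of $k$ and $k'$ have norm at most $5$. So $K$ contains horizontal $m$-dimensional discs centered at $k$ and $k'$. Their midpoint $k_0$ therefore lies in $\operatorname{int}K$.

The map $(y,t)\mapsto y+tu$ sends $K$ into $F_V(A)+C$. With $h=(4\varepsilon e,0)$, it sends $k_0-h$ to $F_V(x)-2\varepsilon e$. This point is outside $F_V(A)+C$ because $\vartheta_{F_V}(x)\le\varepsilon$. Hence $k_0-h\notin K$.

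The set $W$ of Lemma 6.1 thus contains $s(-u,1)$ for all $u\in U$ and $0\le s\le\delta/2$. Consequently
$$\frac{(\delta/2)^{m+1}}{m+1}\,|U|\le6^{m+1}\big|K\setminus(K+\tfrac32h)\big|=O(\varepsilon).$$
The last estimate holds because $K\subseteq6\mathbb B\times[-1,1]$, and each line parallel to $h$ meets $K\setminus(K+\frac32h)$ in length at most $\frac32\|h\|$. Integration over $V'$ proves (6.2).

Apply the Borel–Cantelli lemma with $\delta=2^{-j}$ and $\varepsilon=j^{-2}2^{-j(m+1)}$. For almost every $V$ and each $\gamma<1/(m+1)$, we obtain $\tau>0$ such that, for every $\varepsilon\ge0$, condition (6.1) implies $\|x-x'\|\le\tau\varepsilon^\gamma$. Taking $\varepsilon=\theta_{F_V}(x)$ proves (ii).

Given $x$ and $G$, use (2.1) to choose $x'\in E(G)$ with $G(x')\le_CG(x)$. Then (6.1) holds with $\varepsilon=\theta_{F_V}(x)+2\|G-F_V\|_A$. This proves (i). ∎

**Corollary 6.1.** *Let $V$, $\gamma$ and $\tau$ be as in Theorem 6.1(ii). Suppose that $x_k\in A$, $F_V(x_{k+1})\le_CF_V(x_k)$ and $\theta_{F_V}(x_k)\to0$. Then $x_k$ converges to an efficient solution $\bar x$, and*
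$$\|x_k-\bar x\|\le\tau\,\theta_{F_V}(x_k)^\gamma.$$

*Proof.* For $l>k$, Theorem 6.1(ii) gives $\|x_k-x_l\|\le\tau\theta_{F_V}(x_k)^\gamma$. This proves convergence and the estimate. Since $\theta_{F_V}(\bar x)=0$, the same statement shows that $F_V(x')\le_CF_V(\bar x)$ forces $x'=\bar x$. ∎

The next example shows that the threshold $1/(m+1)$ cannot be raised.

**Counterexample 6.1.** *For each $m\ge2$ there is a convex body $A\subseteq\mathbb R^{m+1}$ such that, for a set of linear maps $F:\mathbb R^{m+1}\to\mathbb R^m$ of positive measure, $\theta_F$ has no error bound with modulus $t^\gamma$ for any $\gamma>1/(m+1)$.*

Let $\mu$ be the uniform probability measure on the unit sphere of $\mathbb R^{m+1}$. Put $\rho_k=\kappa(k\log^2(k+1))^{-1/m}$. Choose $\kappa>0$ so small that $\rho_k\le\frac12$ and that the $\mu$-measures of caps of Euclidean radii $3\rho_k$ sum to at most $\frac12$. Take independent points $\nu_k$ with law $\mu$, and set
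$$A=\{x\in\mathbb B:\langle\nu_k,x\rangle\le1-\rho_k^2\text{ for all }k\},\qquad x_k=(1-\rho_k^2)\nu_k.$$
Call $k$ *isolated* if $\|\nu_k-\nu_l\|>3\rho_l$ for every $l\ne k$. Given $\nu_k$, this event has probability at least $\frac12$.

If $k$ is isolated, then inside $B(x_k,\rho_k/2)$ the set $A$ coincides with the half-space $\langle\nu_k,\cdot\rangle\le1-\rho_k^2$. Indeed, a point $y$ of that half-ball satisfies $\|y\|^2\le(1-\rho_k^2)^2+\rho_k^2/4$, so $\|y\|\le1-\rho_k^2/2$. If $y$ violated the $l$th constraint, we would have $\rho_k<\sqrt2\rho_l$ and $\|y-\nu_l\|<\sqrt2\rho_l$. Since $\|y-\nu_k\|\le\rho_k$, this would contradict isolation.

Fix a surjective $F$, and let
$$\Sigma_F=\{-F^{\mathsf T}\lambda/\|F^{\mathsf T}\lambda\|:\lambda\in C^+,\ \|\lambda\|=1\}.$$
This is a compact subset of a great sphere of codimension one, with nonempty relative interior. Hence $\mu(\Sigma_F)=0$, and for small $r$ its $r$-neighborhood has measure at least a constant times $r$. For large $j$, choose a set $D_j$ of measure $2^{-j-1}$ on which $0<d(\cdot,\Sigma_F)=O_F(2^{-j})$.

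By Bonferroni's inequality, the probability that some isolated $k\in[2^j,2^{j+1})$ has $\nu_k\in D_j$ is at least $\frac14-\frac18=\frac18$. So with probability at least $\frac18$ this happens for infinitely many $j$, and then
$$\text{for some }L,\text{ infinitely many isolated }k\text{ satisfy }0<d(\nu_k,\Sigma_F)\le L/k.\tag{6.3}$$
This condition is Borel in $(F,(\nu_k))$. By Fubini's theorem, we can fix $(\nu_k)$ so that (6.3) holds for a set of surjective $F$ of positive measure.

Take $F$ and $k$ as in (6.3). By separation, every weakly efficient point maximizes $\langle\sigma,\cdot\rangle$ over $A$ for some $\sigma\in\Sigma_F$. Since $\nu_k\notin\Sigma_F$, the half-space description gives
$$d(x_k,E_w(F))\ge\rho_k/2.$$
Choose $\sigma\in\Sigma_F$ with $r:=\|\sigma-\nu_k\|\le L/k$. For $a\in A$, put $s=\langle\nu_k,x_k-a\rangle\ge0$. Then $\|a-x_k\|^2\le2\rho_k^2+2s$, and so
$$\langle\sigma,a-x_k\rangle\le-s+r\sqrt{2\rho_k^2+2s}\le\sqrt2\,r\rho_k+r^2/2.$$
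By (2.2), $\theta_F(x_k)\le\max_{a\in A}\langle\lambda,F(x_k-a)\rangle$ for every unit vector $\lambda\in C^+$. Taking the $\lambda$ that defines $\sigma$, we obtain
$$\theta_F(x_k)=O_F(\rho_k/k)=\rho_k^{m+1-o(1)}.$$
For every $\gamma>1/(m+1)$, the ratio $d(x_k,E_w(F))/\theta_F(x_k)^\gamma$ is therefore unbounded. ∎

## 7 Conclusion

The error bound of a typical vector optimization problem depends on the number of objectives and on convexity. Without convexity, the square-root bound of scalar optimization becomes $\exp(-\Theta(\sqrt{\log(1/t)}))$ for two objectives, and no common modulus exists for three. With convexity, Hölder bounds hold for every $m$, with critical exponent $1/(m+1)$.

The following questions remain open.

(i) What is the supremum of the constants $c$ for which $\omega_c$ is generic for two objectives? Our results place it in $[1/400,30]$, and we have not optimized either bound.

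(ii) What is the exact generic modulus for convex problems at the critical exponent, including any logarithmic factor?

(iii) The constant $\tau$ in Theorem 4.1 comes from a union bound over a net of $A$. Is it polynomial in $n$ with high probability when the perturbation is Gaussian?
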